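# Learning Zero-Sum Linear Quadratic Games Without a Stability Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the cost of learning a zero-sum linear quadratic game depends on the stability margin $\gamma$ of its equilibrium closed loop. In state dimension $n$ and for all small $\gamma\ge0$, the minimax regret is $\min\{\sqrt{T\gamma^{1-2n}},\,T^{2n/(2n+1)}\}$ up to logarithmic factors. We also find the local rate at each marginally stable game. It is $T^{2p/(2p+1)}$, where $p$ is the size of the largest closed-loop Jordan block on the unit circle. One algorithm attains all these rates without knowing $\gamma$ or $p$ and without a persistent excitation assumption.

## I. Introduction

Zero-sum linear quadratic (LQ) games underlie $H_\infty$ control and are solved by a generalized algebraic Riccati equation (GARE) [2]. In the linear quadratic regulator (LQR) with a definite state weight, the Riccati solution is a Lyapunov function, so a bound on it yields a stability margin. This fails in a game, because the maximizer's effort enters the cost with a negative sign. The closed loop can reach the unit circle while the model, the gains and the value remain bounded.

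Online LQR has $\tilde O(\sqrt T)$ regret [3], [4], and this order is optimal [5]. Poor system-theoretic properties inflate the constant [6], [7], and other exponents occur under partial observation [8]. For zero-sum games, [9] gives an optimistic self-play algorithm with a square-root rate, and [10] studies adaptive strategies in continuous time. Wang, Sun, and Malikopoulos [1] shrink each estimate into a set of regular models with a solvability margin $\mu$ and a stability margin $\gamma$. They state an $O(\sqrt T)$ bound for fixed margins under persistent excitation. To our knowledge, no earlier work determines the dependence on $\gamma$ or treats $\gamma=0$.

In this paper, we ask what the margin $\gamma$ is worth, and what can be learned without it. The answer depends only on how fast the state variance grows under equilibrium play.

We make three contributions. The first is a perturbation bound for the GARE that is uniform up to the stability boundary. Fractional-order sensitivity of Riccati solutions is classical [11], but we need a bound in terms of the variance. The second is an algorithm that adapts to this variance. It borrows optimism and doubling episodes from [3], and regular surrogates from [1]. The third is a matching local lower bound. It extends the indistinguishable perturbations of [5] to the boundary, where they could otherwise destroy solvability of the GARE.

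Section II states the problem and Section III gives the algorithm. Section IV proves the regret bounds, Section V evaluates them, and Section VI concludes. Three algebraic proofs are in the Appendix.

## II. Problem Formulation

### A. Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\rho$ for the spectral radius. For any symmetric $X$, let $|x|_X^2=x^\top Xx$.

The positive constants $c,C$ may change from line to line. They depend only on the dimensions, the cost weights, and the quantities $S,\mu,K_0$ below. In particular, **they do not depend on $\gamma$, the game, or $T$**. The same convention applies to $O(\cdot)$, $\asymp$, and "large $T$".

### B. Model and Regret

Consider
$$x_{t+1}=Ax_t+B_1u_t+B_2v_t+w_t=\Theta z_t+w_t,\qquad x_0=0,$$
with independent $w_t\sim\mathcal N(0,I_n)$. Here $a=(u,v)$, $z=(x,a)$, $B=[B_1\ B_2]$ and $\Theta=[A\ B]$. Player 1 minimizes and player 2 maximizes the stage cost $\varphi(z)=|x|_Q^2+|a|_R^2$, where $R=\operatorname{diag}(R_u,-R_v)$ and $Q,R_u,R_v\succ0$.

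The GARE is $P=Q+A^\top PF$, where
$$H=R+B^\top PB,\qquad G=\begin{bmatrix}K\\L\end{bmatrix}=H^{-1}B^\top PA,\qquad F=A-BG.$$
When $H$ is invertible and $F=A-BG$, these relations are equivalent to
$$RG=B^\top PF,\qquad P=Q+G^\top RG+F^\top PF.\tag{1}$$

Fix $S,\mu>0$ and a gain $K_0$. For $\gamma\in[0,1)$, let $\mathcal G(\gamma)$ be the set of $\Theta$ such that

(i) $\|\Theta\|\le S$ and $\sum_{t\ge0}\|(A-B_1K_0)^t\|\le S$;

(ii) the GARE has a solution with $0\preceq P\preceq SI$, $\;R_v-B_2^\top PB_2\succeq\mu I$, and $\rho(F)\le1-\gamma$.

This is the regular set of [1], with norm bounds and an initial stabilizing gain added. Put $\mathcal G=\mathcal G(0)$. Theorem 1 will show that $P$ is unique.

**Assumption 1.** The true model $\Theta$ lies in $\mathcal G$. The learner knows $T,S,\mu,K_0$ and the weights. As in [1], it chooses both inputs.

The diagonal blocks of $H$ are $\succeq R_u$ and $\preceq-\mu I$, so $\|H^{-1}\|\le C$. Hence the admissible pairs $(\Theta,P)$ form a compact set. Completing the square gives
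$$\varphi(z)+|\Theta z|_P^2-|x|_P^2=|e|_H^2,\qquad e:=a+Gx.\tag{2}$$
Let $A_K=A-B_1K=F+B_2L$. Taking $a=(-Kx,0)$ in (2) yields
$$P\succeq Q+A_K^\top PA_K,\qquad\text{hence}\qquad\|A_K^t\|\le C(1-c)^t.\tag{3}$$

We use two performance measures:
$$\mathrm{Reg}(T)=\sum_{t<T}|e_t|^2,\qquad \mathrm{Reg}^{\pm}(T)=\sum_{t<T}\varphi(z_t)-T\operatorname{tr}P.$$
By (2), $|e_t|^2$ is comparable to the duality gap of $(u_t,v_t)$ in the stage game with continuation value $P$. The expectation of $\mathrm{Reg}^\pm$ is the regret of [1]. Our upper bound covers both measures. Our lower bound concerns $\mathrm{Reg}$ only, since the two players' errors can cancel in $\mathrm{Reg}^\pm$.

### C. The Rate

The state variance after $\tau$ steps of equilibrium play is $\sigma(\tau)=\sum_{t<\tau}\|F^t\|_F^2$. Define
$$\tau_T=\min\{\tau\in\mathbb N:\tau^2\sigma(\tau)\ge T\},\qquad r_T=r_T(\Theta)=T/\tau_T.$$
We will show that $r_T$ governs the regret. The following Nikolskii-type inequality (cf. [12]) is the only consequence of $\rho(F)\le1$ used in the upper bound.

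**Lemma 1.** Let $\|F\|\le C$ and $\rho(F)\le1$. For all vectors $y$ and integers $\tau'\ge\tau\ge1$,
$$|F^\tau y|^2\le\frac C\tau\sum_{t<\tau}|F^ty|^2,\qquad \sigma(\tau')\le(\tau'/\tau)^C\sigma(\tau).$$

*Proof.* The first claim is immediate for $\tau<n$. Otherwise let $N=\lfloor\tau/n\rfloor$, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $F$, and put
$$q(\zeta)=\prod_{i=1}^n\bigl(\zeta^N-q_i(\zeta)\bigr),\qquad q_i(\zeta)=\frac1N\sum_{j=1}^N\lambda_i^j\zeta^{N-j}.$$
The $i$th factor vanishes at $\lambda_i$, so $q(F)=0$. The coefficients of $q_i$ have $\ell_1$ norm at most $1$ and $\ell_2$ norm at most $N^{-1/2}$. By Young's convolution inequality, the non-leading coefficients of $q$ have $\ell_2$ norm at most $2^nN^{-1/2}$. Now apply Cauchy–Schwarz to $F^{\tau-nN}q(F)y=0$.

The first claim gives $\sigma(\tau+1)\le(1+C/\tau)\sigma(\tau)$, which implies the second. ∎

By Lemma 1 and the minimality of $\tau_T$, for $T>n$ we have
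$$r_T^2\le T\sigma(\tau_T)\le Cr_T^2,\qquad c\sqrt T\le r_T\le T.\tag{4}$$

## III. Algorithm Design

Let $\ell=\log T$. Episode $k$ consists of an exploration phase $[t_k,s_k)$ and a play phase $I_k=[s_k,t_{k+1})$.

### A. Estimation and Confidence Sets

Put $V_k=I+\sum_{t<s_k}z_tz_t^\top$ and $\widehat\Theta_k=\bigl(\sum_{t<s_k}x_{t+1}z_t^\top\bigr)V_k^{-1}$. Define
$$\mathcal C_k=\Bigl\{\Theta':\|(\Theta'-\widehat\Theta_k)V_k^{1/2}\|_F\le\sqrt n\bigl(S+\sqrt{\log\det V_k+4\ell}\bigr)\Bigr\}.$$
The self-normalized bound [13, Thm. 2], applied to each row, shows that $\Theta\in\mathcal C_k$ for all $k$ with probability at least $1-nT^{-2}$.

### B. Surrogate Selection and Control Update

We select the regular model that is best for the maximizer and shrink its state weight. Let $P_\alpha,G_\alpha,F_\alpha$ denote the stabilizing GARE solution, gain and closed loop when $Q$ is replaced by $(1-\alpha)Q$.

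**Algorithm 1.** Set $t_1=0$. For $k=1,2,\dots$, until time $T$:

1. Set $h_k=\bigl(\ell^6+\sum_{t<t_k}|z_t|^2\bigr)^{1/2}$ and $\alpha_k=\ell^2/h_k$.
2. For $\lceil h_k\rceil$ steps, play $a_t=(-K_0x_t,0)+\xi_t$ with independent $\xi_t\sim\mathcal N(0,I)$.
3. Choose $\widetilde\Theta_k$ maximizing $\operatorname{tr}P_{\alpha_k}(\cdot)$ over $\mathcal C_k\cap\mathcal G$. If this set is empty, choose any element of $\mathcal G$.
4. Play $a_t=-G_{\alpha_k}(\widetilde\Theta_k)x_t$ until the first time $t=t_{k+1}$ with $\sum_{s_k\le j<t}|z_j|^2_{V_k^{-1}}\ge1$.

Since $\alpha_k\le1/\ell$, Theorem 1 below makes step 3 well defined for large $T$.

### C. Perturbation of the GARE up to the Boundary

The perturbation argument in [1] inverts the operator $X\mapsto X-F^\top XF$, which is singular when $\rho(F)=1$. We use a dissipation inequality instead. For symmetric $X$, let $M_X$ be the symmetric matrix of the quadratic form $z\mapsto\varphi(z)+|\Theta z|_X^2-|x|_X^2$.

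**Lemma 2.** Let $\Theta\in\mathcal G$, let $X$ be symmetric, and put $D=P-X$ and $U=D-DP^{-1}D$. For every $z$,
$$z^\top M_Xz+c\bigl(|e|^2+|Dx|^2\bigr)\le|x|_U^2-|\Theta z|_U^2+C|M_Xz|^2.$$

The correction $-DP^{-1}D$ turns the indefinite term in (2) into a definite one. The proof is in Appendix A.

**Theorem 1.** For $\Theta\in\mathcal G$ and $0<\alpha\le c$, the solution $P_\alpha$ exists, is continuous in $\Theta$, and satisfies $0\preceq P_\alpha\preceq P$. Moreover, for every integer $\tau\ge1$,
$$\sum_{t\ge0}\|F_\alpha^t\|_F^2\le\frac C\alpha,\qquad \Lambda(\alpha):=\operatorname{tr}(P-P_\alpha)\le C\Bigl(\frac1\tau+\alpha\sigma(\tau)\Bigr).\tag{5}$$
In particular, $P=\lim_{\alpha\downarrow0}P_\alpha$ is unique.

The proof is in Appendix B.

## IV. Convergence Analysis

### A. The Cost of Suppressing the State

Both regret bounds use the fact that the state cannot be kept small without incurring regret.

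**Lemma 3.** Fix any policy, a deterministic time interval $I$, an integer $\tau\ge1$, and $\eta\ge1$. With probability at least $1-\exp(-\eta)$,
$$|I|\le C\Bigl[\frac1{\sigma(\tau)}\sum_{t\in I}|x_t|^2+\tau\Bigl(\eta+\sum_{t\in I}|e_t|^2\Bigr)\Bigr].$$

*Proof.* Take $N=\lfloor|I|/2\tau\rfloor$ consecutive blocks of length $2\tau$ in $I$. In a block starting at $b$,
$$x_{b+j}=x_j^\circ+\sum_{i<j}F^{j-1-i}Be_{b+i},\qquad x_j^\circ=F^jx_b+\sum_{i<j}F^{j-1-i}w_{b+i}.$$
Let $Z=\sum_{j=\tau}^{2\tau-1}|x_j^\circ|^2$. Cauchy–Schwarz and Lemma 1 give
$$Z\le2\sum_{\rm block}|x_t|^2+C\tau\sigma(\tau)\sum_{\rm block}|e_t|^2.\tag{6}$$

Given the past at time $b$, the variable $Z$ is the squared norm of a Gaussian vector. It satisfies $\mathbb EZ\ge\tau\sigma(\tau)$ and $\mathbb EZ^2\le3(\mathbb EZ)^2$. By Paley–Zygmund, $Z\ge\tau\sigma(\tau)/2$ with conditional probability at least $1/12$.

The number $N'$ of such blocks therefore has $\mathbb E\exp(-N')\le\exp(-N/20)$. Thus $N'\ge N/20-\eta$ with the stated probability. Summing (6) over the blocks proves the claim. ∎

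### B. Regret Decomposition and Bounding

Truncate the last episode at time $T$, and write
$$T_k=|I_k|,\qquad E_k=\sum_{t\in I_k}|z_t|^2,\qquad \mathcal R_k=\sum_{t\in I_k}|e_t|^2.$$
Let $\widetilde F_k=F_{\alpha_k}(\widetilde\Theta_k)$, and let $U_k$ be the matrix of Lemma 2 for $X=P_{\alpha_k}(\widetilde\Theta_k)$. Then $\|U_k\|\le C$. Define the martingale increments
$$m_t(U)=|x_{t+1}|_U^2-|\Theta z_t|_U^2-\operatorname{tr}U.$$

Each of the following events fails with probability $O(T^{-2})$. We call their intersection the *good event*.

**(E1)** $\Theta\in\mathcal C_k$ for all $k$, and $|w_t|^2+|\xi_t|^2\le C\ell$ for all $t<T$.

**(E2)** After every completed exploration phase, $y^\top V_ky\ge ch_k$ for all $y$ in a fixed $T^{-3}$-net of the unit sphere. Indeed, after the first step of the phase, $y^\top z_t$ is Gaussian with variance at least $c$ given $z_0,\dots,z_{t-1}$. Each $y$ therefore fails with probability at most $\exp(-c\ell^3)$, and the net has at most $\exp(C\ell)$ points.

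**(E3)** $\bigl|\sum_{j=s_k}^{t-1}\widetilde F_k^{\,t-1-j}w_j\bigr|^2\le C\ell/\alpha_k$ for all $k$ and $s_k\le t\le T$. Given the past at $s_k$, this sum is Gaussian, and (5) bounds the trace of its covariance.

**(E4)** For $(J,U,\lambda)=(I_k,U_k,\sqrt\ell/h_k)$ with any $k$, and for $(J,U,\lambda)=([0,T),P,\sqrt\ell/r_T)$,
$$\Bigl|\sum_{t\in J}m_t(U)\Bigr|\le C\lambda\sum_{t\in J}(|z_t|^2+1)+3\ell/\lambda.$$
This follows from Ville's inequality, because the conditional mean of $\exp(\pm\lambda m_t)$ is at most $\exp(C\lambda^2(|z_t|^2+1))$ for $\lambda\le c$.

**(E5)** Lemma 3 holds with $\eta=5\ell$ for all intervals in $[0,T)$ and all $\tau$. The case $\tau>T$ is trivial, so a union bound suffices.

**Lemma 4.** Let $T$ be large. On the good event, every episode with $h_k\le T^2$ has the following properties.

(a) Its exploration phase has $\sum|z_t|^2\le C\ell h_k$. Also $|x_t|^2\le Ch_k$ on $[t_k,t_{k+1}]$, $\;E_k+T_k\le Ch_k^2$, and $k\le C\ell$.

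(b) $\mathcal R_k+\alpha_kE_k\le CT_k\Lambda(\alpha_k)+C\sqrt\ell\,h_k$.

(c) $\mathcal R_k\le C\ell^2h_k$.

*Proof.* Drop the index $k$ from $h,\alpha,V,U,\widetilde\Theta,\widetilde F$, and put $\Delta=\widetilde\Theta-\Theta$.

(a) Assume inductively that $|x_{t_k}|^2\le h$. During exploration, condition (i) and (E1) give
$$|x_t|\le C(1-c)^{t-t_k}|x_{t_k}|+C\sqrt\ell.$$
This proves the claims about that phase. If the phase is completed, it also gives $|x_{s_k}|^2\le C\ell$ and $\operatorname{tr}V\le Ch^2$. Then (E2) gives $V\succeq chI$, and (E1) gives
$$\|\Delta V^{1/2}\|^2\le C\ell,\qquad\|\Delta\|^2\le C\ell/h=C\alpha/\ell.\tag{7}$$

During play, $x_{t+1}=\widetilde Fx_t-\Delta z_t+w_t$. Suppose that $\sum_{s_k\le j<t}|z_j|_{V^{-1}}^2\le2$. Then $\sum_{s_k\le j<t}|\Delta z_j|^2\le C\ell$, so (5), (E3) and Cauchy–Schwarz give
$$|x_t|^2\le C\ell/\alpha=Ch/\ell.$$
By the stopping rule this applies to every $t\in I_k$. It gives $|z_t|_{V^{-1}}^2\le C/\ell\le1$, so the bound also applies at $t=t_{k+1}$. This closes the induction and shows that
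$$\sum_{t\in I_k}|\Delta z_t|^2\le C\ell,\qquad E_k\le2\|V\|\le Ch^2.\tag{8}$$

Since $\mathcal R_k\le CE_k$, (E5) with $\tau=1$ gives
$$T_k\le C(E_k+\ell)\le Ch^2.\tag{9}$$
Finally, each completed episode at least doubles $\det V$, and $\log\det V\le C\ell$. Hence $k\le C\ell$.

(b) Let $X=P_\alpha(\widetilde\Theta)$. Apply (2) to the surrogate with weight $(1-\alpha)Q$. For $t\in I_k$, it gives
$$M_Xz_t=(\alpha Qx_t,0)+(\Theta^\top X\Theta-\widetilde\Theta^\top X\widetilde\Theta)z_t.$$
Since $|z_t|\le C|x_t|$, it follows that
$$z_t^\top M_Xz_t\ge c\alpha|z_t|^2-C|z_t||\Delta z_t|.$$
By (7) and $\alpha\le1/\ell$, we also have $|M_Xz_t|^2\le C(\alpha/\ell)|z_t|^2$. For large $T$, Lemma 2 therefore yields
$$c(|e_t|^2+\alpha|z_t|^2)\le|x_t|_U^2-|x_{t+1}|_U^2+\operatorname{tr}U+m_t(U)+C|z_t||\Delta z_t|.$$

Sum this over $I_k$. The boundary terms are $O(h)$ by (a). The last two terms contribute $O(\sqrt\ell h)$ by (E4), (8) and (9). Since $\Theta$ is feasible in step 3,
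$$\operatorname{tr}U\le\operatorname{tr}(P-X)\le\Lambda(\alpha).$$

(c) We may assume $\Lambda:=\Lambda(\alpha)>0$. Put $\tau=\max\{1,\lfloor c_0/\Lambda\rfloor\}$ for a small constant $c_0$. Since $\Lambda\le C$, we have $\tau\asymp1/\Lambda$. We claim that
$$T_k\le C\bigl(E_k/\sigma(\tau)+\tau\sqrt\ell h\bigr).$$
For $\tau=1$ this follows from (9). Otherwise, insert (b) into (E5) and absorb the term $C\tau\Lambda T_k\le T_k/2$.

Next, use (5) at $\tau'=\lceil2C/\Lambda\rceil$, with $C$ the constant there. Together with Lemma 1, this gives $\Lambda\le C\alpha\sigma(\tau')\le C\alpha\sigma(\tau)$. Hence
$$T_k\Lambda\le C(\alpha E_k+\sqrt\ell h)\le C\ell^2h,$$
and (b) completes the proof. ∎

### C. Main Results

**Theorem 2.** For large $T$ and every $\Theta\in\mathcal G$, Algorithm 1 satisfies
$$\mathrm{Reg}(T)+|\mathrm{Reg}^\pm(T)|\le C\,r_T(\Theta)\log^3T$$
with probability at least $1-1/T$.

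*Proof.* Work on the good event. Suppose $h_j\le T^2$, which holds for $j=1$. Put $h=h_{j+1}$ and $\alpha=\ell^2/h$, so that $\alpha\le\alpha_k$ for $k\le j$. Multiply Lemma 4(b) by $\alpha/\alpha_k$ and use (5) at $\tau_T$:
$$\alpha E_k\le CT_k\bigl(1/\tau_T+\alpha\sigma(\tau_T)\bigr)+C\sqrt\ell h.$$
By Lemma 4(a), $j\le C\ell$ and $h^2\le\ell^6+C\ell^2h+\sum_{k\le j}E_k$. Using (4) and $h\ge\ell^3$, we obtain
$$\ell^2h=\alpha h^2\le C\ell^5+Cr_T+C\ell^2r_T^2/h+C\ell^{3/2}h.$$
For large $T$ the last term is absorbed, and so $h\le Cr_T\le T^2$. By induction, every $h_k$ is at most $Cr_T$, and $\sum_{t<T}|z_t|^2\le Cr_T^2$.

Summing Lemma 4(a) and (c) over the $O(\ell)$ episodes gives $\mathrm{Reg}(T)\le C\ell^3r_T$. Finally, (2) gives
$$\mathrm{Reg}^\pm(T)=\sum_{t<T}|e_t|_H^2-|x_T|_P^2+\sum_{t<T}m_t(P).$$
The last two terms are $O(\sqrt\ell\,r_T)$ by Lemma 4(a) and (E4). ∎

The lower bound needs nearby games that remain solvable. We construct them with the closed loop fixed up to similarity. Let $\mathcal G^+$ be the class $\mathcal G$ with $(S,\mu)$ replaced by $(2S,\mu/2)$. Let $\chi(\zeta)=\sum_j\chi_j\zeta^j$ be the characteristic polynomial of $A_K$.

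**Lemma 5.** Let $\Theta\in\mathcal G$ and $0<s\le c$. Let $\Gamma$ have the size of $K$, with $\|\Gamma\|\le1$. There is a game $\Theta'\in\mathcal G^+$ such that

(a) $F'=WFW^{-1}$ with $W=I+O(s)$;

(b) $K'=K+s\Gamma F\chi(F)+O(s^2)$;

(c) $|(\Theta'-\Theta)z|\le C(s|e|+s^2|x|)$ for all $z$.

The proof is in Appendix C. By (a), $r_T(\Theta')\asymp r_T(\Theta)$.

**Theorem 3.** There is a constant $C_0$ with the following property. Let $\Theta\in\mathcal G$, $T\ge C_0$, and $r:=r_T(\Theta)\ge C_0\sqrt T$. For every algorithm, there is a game $\Theta'\in\mathcal G^+$ with
$$\mathbb P_{\Theta'}\bigl(\mathrm{Reg}(T)\ge cr\bigr)\ge c.$$
It satisfies $\|\Theta'-\Theta\|\le Cr^{-1/2}$ and $r_T(\Theta')\asymp r$, and its closed loop is similar to $F$.

*Proof.* Throughout, $e_t$ is computed with the gain of $\Theta$. We first show that every trajectory of $\Theta$ satisfies, for every $\nu$,
$$\sum_{t\le\nu}|x_t|^2\le C\sum_{t<\nu}\bigl(|F\chi(F)x_t|^2+|e_t|^2+|w_t|^2\bigr).\tag{10}$$
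Extend all signals by zero to negative times, and let $f_t=\sum_{j=0}^n\chi_jx_{t-n+j}$. Then $f_t$ equals $F\chi(F)x_{t-n-1}$ plus a bounded linear combination of the $e_i,w_i$ with $t-n-1\le i<t$. By (3), the roots of $\chi$ have modulus at most $1-c$. Hence $x$ is recovered from $f$ by a causal filter of $\ell_1$ norm at most $C$, which proves (10).

Let $\kappa\le1$ be a small constant. If $\mathbb P_\Theta(\mathrm{Reg}(T)>\kappa r)\ge1/8$, take $\Theta'=\Theta$. Otherwise, the following hold together with probability at least $1/2$:

- $\mathrm{Reg}(T)\le\kappa r$;
- $\sum_{t<T}|w_t|^2\le8nT$;
- the inequality of Lemma 3 with $I=[0,T)$, $\tau=\tau_T$ and $\eta=2$.

Recall that $\tau_Tr=T$. For small $\kappa$ and large $C_0$, this event and (4) imply $\sum_{t<T}|x_t|^2\ge c_1r^2$.

Let $\nu$ be the first $t$, capped at $T-1$, such that
$$\sum_{j\le t}|x_j|^2\ge c_1r^2\qquad\text{or}\qquad\sum_{j\le t}|e_j|^2>\kappa r.$$
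On every trajectory,
$$\sum_{t<\nu}|x_t|^2\le c_1r^2,\qquad\sum_{t<\nu}|e_t|^2\le\kappa r.\tag{11}$$

On the event above, the first condition triggers $\nu$. Then (10) and $r^2\ge C_0^2T$ give $\sum_{t<\nu}|F\chi(F)x_t|^2\ge nc_2r^2$. The constants $c_1,c_2$ do not depend on $\kappa$. By pigeonholing over the $n$ coordinates, there is a matrix $\Gamma$ with a single nonzero entry, equal to $1$, for which the event
$$\mathcal A=\Bigl\{\sum_{t<\nu}|\Gamma F\chi(F)x_t|^2\ge c_2r^2\Bigr\}$$
has $\mathbb P_\Theta(\mathcal A)\ge1/(2n)$.

Take $\Theta'$ from Lemma 5 with this $\Gamma$ and $s=r^{-1/2}$. By Lemma 5(c) and (11), the Kullback–Leibler divergence between the laws of the trajectory stopped at $\nu$ is
$$\mathrm{KL}=\tfrac12\,\mathbb E_\Theta\sum_{t<\nu}|(\Theta'-\Theta)z_t|^2\le C(s^2r+s^4r^2)\le C.$$
Data processing gives $\mathbb P_{\Theta'}(\mathcal A)\ge\exp\bigl(-(\mathrm{KL}+\log2)/\mathbb P_\Theta(\mathcal A)\bigr)\ge c$.

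On $\mathcal A$, Lemma 5(b) and (11) give
$$\Bigl(\sum_{t<\nu}|u_t+K'x_t|^2\Bigr)^{1/2}\ge\sqrt{c_2r}-\sqrt{\kappa r}-C.$$
For $\kappa\le c_2/4$ and large $C_0$, the regret in the game $\Theta'$ is therefore at least $cr$ on $\mathcal A$. ∎

## V. Examples and Rates

Consider first the scalar game with $Q=R_u=R_v=1$ and $(A,B_1,B_2)=(0.6,0.3,0.5)$. It is open-loop stable and satisfies Assumption 1 of [1], with $P=2.5$ and $R_v-B_2^2P=0.375$. Its gains are $K=0.75$ and $L=-1.25$, so $F=1$. Hence $\sigma(\tau)=\tau$, and the optimal local regret is $T^{2/3}$ up to logarithmic factors. The general picture is as follows.

**Corollary 1.**

(i) Let $\Theta\in\mathcal G$ have $\rho(F)=1$, and let $p$ be the size of the largest Jordan block of $F$ on the unit circle. Then $r_T(\Theta)$ has order $T^{2p/(2p+1)}$, with constants depending on $\Theta$. Theorems 2 and 3 both apply as $T\to\infty$.

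(ii) Let
$$r(\gamma,T)=\min\bigl\{\sqrt{T\gamma^{1-2n}},\;T^{2n/(2n+1)}\bigr\},$$
where the first term is infinite for $\gamma=0$. For large $T$, every $\gamma$, and every game in $\mathcal G(\gamma)$, Algorithm 1 has $\mathrm{Reg}(T)\le Cr(\gamma,T)\log^3T$ with probability at least $1-1/T$.

(iii) Suppose $S$ and $1/\mu$ exceed a threshold depending only on the dimensions and weights. For $0\le\gamma\le c$ and large $T$, every algorithm has $\mathrm{Reg}(T)\ge c\,r(\gamma,T)$ with probability at least $c$ on some game in $\mathcal G(\gamma)$.

*Proof.* (i) The Jordan form shows that $\sigma(\tau)$ has order $\tau^{2p-1}$.

(ii) The Schur form gives $\|F^t\|\le C\sum_{j<n}\binom tj(1-\gamma)^{t-j}$. Thus $\sigma(\tau)\le C\min\{\tau,1/\gamma\}^{2n-1}$. By (4) and the definition of $\tau_T$, it follows that $r_T\le Cr(\gamma,T)$.

(iii) Let $b_1,\dots,b_n$ be the standard basis. Let $F_0$ have rows $b_2^\top/2,\dots,b_n^\top/2,f^\top$, with $f$ chosen so that its characteristic polynomial is $(\zeta-1)^n$. This scaled companion matrix is similar to a single Jordan block.

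Fix $\varepsilon\in(0,1)$ with $\varepsilon|f|^2\le1/4$. Take $B_1=0$, and choose $B_2$ with $B_2R_v^{-1}B_2^\top=(1-\varepsilon)b_nb_n^\top$. Put
$$P=I,\qquad F=(1-\gamma)F_0,\qquad G=R^{-1}B^\top F,\qquad A=F+BG.$$
Then $R_v-B_2^\top PB_2\succeq\varepsilon R_v$, and (1) holds with the state weight
$$Q_\gamma=I-F^\top\bigl(I-(1-\varepsilon)b_nb_n^\top\bigr)F,\qquad I/2\preceq Q_\gamma\preceq I.$$

A uniformly well-conditioned similarity of the model turns $Q_\gamma$ into $Q$. Since $B_1=0$, the bound (3) verifies condition (i) for any $K_0$. These games therefore lie in $\mathcal G(\gamma)$ for some $(S_1,\mu_1)$ independent of $\gamma$.

They have $\sigma(\tau)\asymp\min\{\tau,1/\gamma\}^{2n-1}$, so $r_T\asymp r(\gamma,T)$ by (4). This exceeds $C_0\sqrt T$ for small $\gamma$ and large $T$, and Theorem 3 applies. Its alternatives have the same closed-loop spectrum, so they belong to $\mathcal G(\gamma)$ whenever $S\ge2S_1$ and $\mu\le\mu_1/2$. ∎

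In the worst case, a margin $\gamma$ therefore helps only once $T$ exceeds $\gamma^{-(2n+1)}$.

## VI. Concluding Remarks

A stability margin is not needed for sublinear regret in a zero-sum LQ game, but it is needed for square-root regret. Without it, the exponent is determined by the Jordan structure of the equilibrium, and its worst case tends to one with the dimension.

The upper and lower bounds differ by a factor $\log^3T$, and we have not tracked how the constants depend on the dimension or on $\mu$. The proofs use Gaussian noise and $Q\succ0$. The surrogate step is a nonconvex program, solved $O(\log T)$ times with high probability. An efficient replacement for this step and the behavior as $\mu\to0$ remain open.

## Appendix

### A. Proof of Lemma 2

We first show that
$$Y:=P^{-1}-BH^{-1}B^\top-FP^{-1}F^\top\succeq cI.$$
Let $\Omega=P^{-1}+BR^{-1}B^\top$. The solvability margin and a Schur complement give $\Omega\succeq P^{-1}-B_2R_v^{-1}B_2^\top\succ0$. By (1), $A=\Omega PF$, and Woodbury's identity gives $\Omega^{-1}=P-PBH^{-1}B^\top P$. Therefore
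$$\Omega PYP\Omega=\Omega-AP^{-1}A^\top.$$
The right side is positive definite by another Schur complement, since $P-A^\top\Omega^{-1}A=Q\succ0$. Compactness makes the bound uniform.

Now put $g=M_Xz$, $y=Dx$ and $y'=D\Theta z$. By (2), $M_P=[G\ I]^\top H[G\ I]$. Also $M_P-M_X=\Theta^\top D\Theta-\operatorname{diag}(D,0)$. Applying these matrices to $z$ and comparing blocks gives
$$He=B^\top y'+O(|g|),\qquad y=F^\top y'+O(|g|).\tag{12}$$
Consequently,
$$\begin{aligned}
z^\top M_Xz+|\Theta z|_U^2-|x|_U^2&=|e|_H^2+|y|_{P^{-1}}^2-|y'|_{P^{-1}}^2\\
&=-|y'|_Y^2+O(|g||y'|+|g|^2)\\
&\le-c|y'|^2+C|g|^2.
\end{aligned}$$
By (12), $|e|^2+|y|^2\le C(|y'|^2+|g|^2)$, and the lemma follows. ∎

### B. Proof of Theorem 1

For $0\preceq X\preceq P$, the form $\varphi(z)-\alpha|x|_Q^2+|\Theta z|_X^2$ is strictly convex in $u$ and strictly concave in $v$. Its saddle value defines a continuous, monotone Riccati map. This map sends $0$ to $(1-\alpha)Q$ and $P$ to $P-\alpha Q$. Its iterates from $0$ therefore increase to a fixed point $P_\alpha\preceq P$.

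Apply Lemma 2 with $X=P_\alpha$ and $z=(x,-G_\alpha x)$. Then $M_Xz=(\alpha Qx,0)$, so for $\alpha\le c$,
$$c\bigl(\alpha|x|^2+|Dx|^2\bigr)\le|x|_U^2-|F_\alpha x|_U^2.$$
Since $0\preceq D\preceq P$, we have $0\preceq U\preceq D$. Summing along the trajectories of $F_\alpha$ from the standard basis vectors gives, with $\Lambda=\operatorname{tr}D$,
$$\alpha\sum_{t\ge0}\|F_\alpha^t\|_F^2+\sum_{t\ge0}\|DF_\alpha^t\|_F^2\le C\Lambda\le C.\tag{13}$$
This proves stability and the first bound in (5).

The two Riccati equations give
$$F^\top PF_\alpha=P-Q-G^\top RG_\alpha,\qquad F^\top P_\alpha F_\alpha=P_\alpha-(1-\alpha)Q-G^\top RG_\alpha.$$
Hence $D=\alpha Q+F^\top DF_\alpha$. Put $Y_t=DF_\alpha^t$. For $0\le t\le\tau$, iteration yields
$$Y_t=(F^\top)^{\tau-t}Y_\tau+N_t,\qquad N_t=\alpha\sum_{j<\tau-t}(F^\top)^jQF_\alpha^{t+j}.$$
By Cauchy–Schwarz and (13), $\|N_t\|_F^2\le C\alpha\sigma(\tau)\Lambda$. Lemma 1, applied to $F^\top$, now gives
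$$\frac{\Lambda^2}n\le\|Y_0\|_F^2\le2\|N_0\|_F^2+\frac C\tau\sum_{t=1}^\tau\|Y_t-N_t\|_F^2\le C\Lambda\Bigl(\frac1\tau+\alpha\sigma(\tau)\Bigr).$$
This is the second bound in (5).

The same subtraction shows that two stabilizing solutions of one GARE satisfy $X_1-X_2=F_1^\top(X_1-X_2)F_2$, so they coincide. If $\Theta_j\to\Theta$ in $\mathcal G$, every limit point of $P_\alpha(\Theta_j)$ solves the limiting equation and is stabilizing by (13). Continuity follows. ∎

### C. Proof of Lemma 5

*First-order deformation.* Write $\operatorname{adj}(\zeta I-A_K)=\sum_{j<n}N_j\zeta^j$. With $N_{-1}=N_n=0$, we have $N_{j-1}-A_KN_j=\chi_jI$. Define
$$Z=-\sum_{j<n}N_jB_1\Gamma F^{j+1},\qquad\dot G=\begin{bmatrix}\Gamma F\chi(F)\\-LZ\end{bmatrix}.$$
Then $ZF-A_KZ=-B_1\Gamma F\chi(F)$, which is equivalent to $ZF-FZ=-B\dot G$. With $W=I+sZ$, it follows that
$$F':=WFW^{-1}=A-B(G+s\dot G)+O(s^2).\tag{14}$$

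By construction, $\dot G=\dot G_0F$ with $\|\dot G_0\|\le C$. By (1), $G=\Psi F$ with $\Psi=R^{-1}B^\top P$. Put $\Psi_s=\Psi+s(I+\Psi B)\dot G_0$. Then
$$\Psi_sF'=G+s\dot G+O(s^2).\tag{15}$$

*Exact correction.* For symmetric $X$, define
$$\Phi_s(X,\Xi)=Q+F'^\top(X+\Xi^\top R\,\Xi)F'-X.$$
Using (2) with $a=-(G+s\dot G)x$, together with (14) and (15), gives $\Phi_s(P,\Psi_s)=O(s^2)$.

We claim that the derivative of $\Phi_0$ at $(P,\Psi)$ maps onto the symmetric matrices. A symmetric $Y$ orthogonal to its range satisfies $Y=FYF^\top$ and $GYF^\top=0$. By the first identity, $YF^\top$ has the same rank as $Y$, and hence the same range. Thus $GY=0$ and $FY=A_KY$. It follows that $Y=A_KYA_K^\top$, and (3) forces $Y=0$.

By compactness, this derivative has a right inverse $\Pi$ with $\|\Pi\|\le C$. The map
$$Y\mapsto Y-\Phi_s\bigl((P,\Psi_s)+\Pi Y\bigr)$$
has value $O(s^2)$ at zero and derivative $O(s)$ on a ball of radius $O(s^2)$. For $s\le c$, it is a contraction of such a ball. Hence $\Phi_s$ has a zero $(P',\Psi')=(P,\Psi_s)+O(s^2)$.

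*The new game.* Set
$$G'=\Psi'F',\qquad B'=P'^{-1}\Psi'^\top R,\qquad A'=F'+B'G'.$$
These matrices satisfy (1) and differ from the original ones by $O(s)$. Since also $\rho(F')=\rho(F)$, we have $\Theta'\in\mathcal G^+$ for $s\le c$. Claim (a) holds by construction, and (b) follows from (15). Finally,
$$(\Theta'-\Theta)z=(F'-A+BG')x+(B'-B)(a+G'x).$$
The first matrix on the right is $O(s^2)$ by (14) and (15). Since $B'-B=O(s)$ and $a+G'x=e+O(s|x|)$, this proves (c). ∎
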